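# Effect-Size Distribution and False Discovery Control for High-Dimensional Logistic Regression Models without Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When covariates outnumber observations, inference in logistic regression usually assumes sparse coefficients or a known covariate distribution. This paper shows that, under a Gaussian design, neither is needed to learn how the coefficients are distributed. The covariance matrix is unknown and is restricted only by eigenvalue bounds. The empirical distribution of the coefficients and their normalized $\ell_1$ norm can be estimated consistently if and only if $p/n\le(\log p)^{o(1)}$. When $p/n\to\kappa>1$, both have minimax risk $(\log p)^{-\omega/2+o(1)}$, where $\omega\in(0,1)$ is an explicit harmonic measure determined by $\kappa$ and the condition number. As a consequence, a vanishing fraction of the sample suffices to cut any ranking of the covariates so that the false discovery proportion is controlled. The resulting list is as long as that of an oracle that disregards negligible effects.

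*KEY WORDS*: Deconvolution; False discovery rate; Harmonic measure; Minimax lower bound; Non-smooth functional.

## 1 INTRODUCTION

Many binary outcomes, such as complex diseases, depend on a large number of correlated covariates, each with a small effect. The individual effects then cannot be estimated accurately. One would still like to know how large they are as a group, and which covariates can safely be reported.

We observe i.i.d. pairs $(X_i,y_i)\in\mathbb R^p\times\{0,1\}$ with
$$P(y_i=1\mid X_i)=f(X_i^\top\beta),\qquad f(u)=e^u/(1+e^u),\qquad i=1,\dots,n.\tag{1.1}$$
When $\|\beta\|_2$ is bounded and $\beta$ is dense, a typical coefficient has order $p^{-1/2}$. The *effect-size distribution* is
$$\nu_\beta=\frac1p\sum_{j=1}^p\delta_{\sqrt p\,\beta_j},\qquad\text{so that}\qquad\int|x|\,d\nu_\beta=\frac{\|\beta\|_1}{\sqrt p}.$$

### 1.1 Effect Sizes and Simultaneous Testing

Ma, Cai and Li (2021) developed a global test and a false discovery rate (FDR) procedure for (1.1). They require $\beta$ and the rows of the precision matrix to have sparsity below $\sqrt n$, and they leave inference for $\|\beta\|_1$ as an open problem. For sparsity $k\le p^{1/2-c}$, their lower-bound construction already shows that the Lasso plug-in rate $k\sqrt{\log p/n}$ cannot be improved. The difficulty lies with many weak effects, where neither $\beta$ nor the precision matrix can be estimated consistently.

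The same regime is outside the reach of the standard FDR methods. Fixed-design knockoffs (Barber and Candès, 2015) and the theory of the logistic maximum likelihood estimator (Sur and Candès, 2019) need $p\le n$. Model-X knockoffs (Candès et al., 2018) need the law of the covariates, or $n>2p$ if a Gaussian covariance is unknown and unstructured (Huang and Janson, 2020). The procedure of Dai et al. (2023) needs sparsity when $p>n$.

This paper makes three contributions.

1. We estimate $\nu_\beta$ consistently at every fixed ratio $p/n$. No sparsity is assumed, the covariance is unknown, and $\beta$ may be aligned with it in any way.
2. We determine the exact minimax exponent for $\nu_\beta$ and for $\|\beta\|_1/\sqrt p$, and the exact range of $p/n$ in which consistency is possible. The lower bound holds even if $X_i^\top\beta$ is observed without noise.
3. We control the false discovery proportion (FDP) of an arbitrary ranking under the same assumptions, using $o(n)$ held-out observations.

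### 1.2 Other Related Work

Estimation of $\ell_1$-type functionals in Gaussian white noise and sequence models was studied by Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011) and Collier, Comminges and Tsybakov (2020). We borrow the use of moment-matching priors from this work. Fourier estimation of the proportion of non-null effects appears in Jin and Cai (2007). Stephens (2017) bases error control on an estimated effect distribution. These works start from unbiased Gaussian measurements of the effects, which are not available here.

Kong and Valiant (2018) estimate the explained variance with $n\ll p$ by approximating the inverse covariance with a polynomial. That idea is the starting point of our estimator. Quadratic and linear functionals without sparsity are also studied by Verzelen and Gassiat (2018) and Chen, Liu and Mukherjee (2024).

Several tools are adapted from elsewhere. Inverting the Marchenko–Pastur relation to estimate population quantities is classical (Mestre, 2008), and two-resolvent formulas of the kind used below are known (see Bach, 2024). Duality and complex analysis were combined to obtain minimax exponents by Polyanskiy, Suresh and Wu (2017). Truncated second moments are standard for spiked matrices (Banks et al., 2018).

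### 1.3 Organization of the Paper and Notations

Section 2 constructs the estimator and establishes its optimality. Section 3 treats multiple testing, and Section 4 discusses limitations. Sections 5 and 6 contain the proofs.

We write $\|\cdot\|$ for the Euclidean or operator norm, $W_1$ for the Wasserstein-1 distance and TV for total variation. The coefficient of $z^az'^b$ in a power series $F$ is $[z^az'^b]F$. Limits are taken as $p\to\infty$, and $c,C$ are positive constants that do not depend on $n$ or $p$. We write $Z\prec x$ if, for all fixed $\eta,D>0$, we have $P(|Z|>p^\eta x)\le p^{-D}$ for large $p$, uniformly in the parameters and indices.

## 2 ESTIMATION OF THE EFFECT-SIZE DISTRIBUTION

Fix known constants $R>0$ and $0<\rho<1$. We assume the following throughout.

**(A1).** $X_i\sim N(0,\Sigma)$.

**(A2).** $(\beta,\Sigma)$ belongs to $\Theta=\{\|\beta\|\le R,\ (1-\rho)I\preceq\Sigma\preceq I\}$.

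Eigenvalue bounds $M^{-1}I\preceq\Sigma\preceq MI$ reduce to (A2) by rescaling, with $\rho=1-M^{-2}$. The estimator is analyzed under one more condition.

**(A3).** $p/\sqrt{\log p}\le n\le p$.

If $n>p$, surplus observations may be discarded.

For multiple testing we need a slightly more general target. Given a nonzero $s\in\{-1,0,1\}^p$ with support $\mathcal S$ of size $k$, let
$$\nu_s=\frac1k\sum_{j\in\mathcal S}\delta_{\sqrt k\,s_j\beta_j}.$$
The choice $s=(1,\dots,1)$ gives $\nu_\beta$.

### 2.1 Construction of the Estimator via Polynomial Debiasing

Let $B=I-\Sigma$, $r^2=\beta^\top\Sigma\beta$ and $\gamma(r)=2Ef'(rZ)$ with $Z\sim N(0,1)$. Gaussian integration by parts gives the familiar identity
$$m:=E[(2y_i-1)X_i]=\gamma(r)\Sigma\beta .$$
Hence $\beta$ is proportional to $(I-B)^{-1}m$.

Split the sample into parts of sizes $n_0=\lceil n/\log\log p\rceil$ and $n_1=n-n_0$. Put $\kappa_i=p/n_i$ and $\ell=\lfloor(\log\log p)^2\rfloor$. Let $v$ be the average of $(2y_i-1)X_i$ over the first part. Let $X$ be the design matrix of the second part, and $\hat\Sigma=X^\top X/n_1$.

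**Step 1: Powers of $B$.** Let $\hat g(w)=n_1^{-1}\operatorname{tr}(I+wXX^\top/n_1)^{-1}$. Let $\hat w(z)$ be the power series with $\hat w(0)=0$ that solves $\hat w\,\hat g(\hat w)=z/(1-z)$. Define matrices $\hat Q_a$ by
$$\sum_{a\ge0}\hat Q_az^a=(1-z)^{-1}\big(I+\hat w(z)\hat\Sigma\big)^{-1}.$$
For example, $\hat Q_1=I-\hat\Sigma$ and $\hat Q_2=(I-\hat\Sigma)^2-n_1^{-1}(\operatorname{tr}\hat\Sigma)\hat\Sigma$. A hat on a polynomial in $B$ means that each $B^a$ is replaced by $\hat Q_a$. Here $\Sigma=I-B$ counts as such a polynomial.

**Step 2: Debiasing.** For $P(w)=\sum_{a\le\ell}P_aw^a$, let
$$\operatorname{bias}(P)=\sup_{0\le w\le\rho}|1-(1-w)P(w)|,\qquad N(P)=\sum_a|P_a|\kappa_1^{a/2}.$$
Choose $P$ to attain the deterministic minimum
$$e_p=\min_P\Big\{\operatorname{bias}(P)+N(P)\sqrt{\ell\kappa_0/\log p}\Big\}.\tag{2.1}$$
If $e_p>1/2$, return the point mass at zero. Otherwise set $\tilde b=\widehat{P(B)}\,v$.

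**Step 3: Noise variances.** Define
$$\Xi=\Sigma(I-zB)^{-1}(I-z'B)^{-1},\qquad \Gamma_j=\frac{zz'\,\Xi_{jj}\;v^\top\Xi v}{n_1-zz'\operatorname{tr}(\Sigma\Xi)},$$
$$\sigma_{0j}^2=\frac{(\Sigma P(B)^2)_{jj}}{n_0},\qquad \sigma_{1j}^2=\sum_{a,b}P_aP_b\,[z^az'^b]\Gamma_j,\qquad\sigma_j^2=\sigma_{0j}^2+\sigma_{1j}^2.$$
Then $\sigma_j^2$ is a polynomial in the numbers $(B^a)_{jj}$, $v^\top B^av$ and $\operatorname{tr}(B^a)/n_1$, for $a\le2\ell+1$. Replacing $B^a$ by $\hat Q_a$ in these numbers gives $\hat\sigma_j^2$.

**Step 4: Deconvolution.** Put $\bar\sigma^2=30(1-\rho)^{-2}\ell\kappa_0N(P)^2$ and $T=\sqrt{\log p}/(4\bar\sigma)$, and let
$$\hat\varphi(t)=\frac1k\sum_{j\in\mathcal S}\exp\Big(it\sqrt k\,s_j\tilde b_j+\frac{kt^2\hat\sigma_j^2}2\Big).$$
Let $\tilde\nu$ minimize $\sup_{|t|\le T}|\hat\varphi(t)-\int e^{itx}d\nu|$ over probability measures with second moment at most $R^2$.

**Step 5: Scale.** Let $\hat q=v^\top\tilde b-n_0^{-1}\operatorname{tr}\widehat{\Sigma P(B)}$, and let $\hat r$ minimize $|r^2\gamma(r)^2-\hat q|$ over $[0,R]$. The estimator $\hat\nu_s$ is the image of $\tilde\nu$ under $x\mapsto x/\gamma(\hat r)$.

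The vector $\tilde b$ is not a consistent estimator, and its noise may be much larger than $\beta$. It is useful because its bias is small and its noise is nearly Gaussian with estimable variances.

### 2.2 Rate of Convergence

**Theorem 1.** *Assume (A1)–(A3). There are $C$ and $p_0$, depending only on $(\rho,R)$, such that for $p\ge p_0$, every $(\beta,\Sigma)\in\Theta$ and every fixed $s$,*
$$P\big(W_1(\hat\nu_s,\nu_s)\le Ce_p\big)\ge1-p^{-3}.$$

For $\kappa>1$, define
$$\omega(\kappa,\rho)=\frac{\displaystyle\int_\rho^1\frac{dx}{\sqrt{x(x-\rho)(\kappa-\rho x)}}}{\displaystyle\int_\rho^{\sqrt\kappa}\frac{dx}{\sqrt{x(x-\rho)(\kappa-\rho x)}}}\ \in(0,1).\tag{2.2}$$
This is the harmonic measure of the outer circle, seen from the point $1$, in the slit disk
$$\mathcal D(\kappa,\rho)=\{|w|<\sqrt\kappa\}\setminus[0,\rho].$$
Indeed, the differential in (2.2) is purely imaginary along the slit. It is also purely imaginary along the circle, where the radicand equals $x^2|x-\rho|^2$. The real part of its integral is therefore harmonic in $\mathcal D$ and constant on each boundary component.

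The function $\omega$ is continuous. For example, $\omega(2,0.5)\approx0.78$ and $\omega(10,0.9)\approx0.26$.

**Theorem 2.**

*(i) If $n\le p$ and $\log(p/n)=o(\log\log p)$, then $e_p\to0$.*

*(ii) If $p/n\to\kappa\in(1,\infty)$, then $e_p\le(\log p)^{-\omega(\kappa,\rho)/2+o(1)}$.*

In case (ii), the interval $\int|x|\,d\hat\nu_\beta\pm e_p\log\log p$ covers $\|\beta\|_1/\sqrt p$ with probability tending to one, uniformly over $\Theta$. Its length has the same exponent.

### 2.3 Minimax Lower Bound and Optimality

Define the minimax risks
$$\mathcal R_W=\inf_{\hat\nu}\sup_\Theta E\,W_1(\hat\nu,\nu_\beta),\qquad\mathcal R_1=\inf_{\hat F}\sup_\Theta E\big|\hat F-\|\beta\|_1/\sqrt p\,\big|.$$
Since $|x|$ is 1-Lipschitz, $\mathcal R_1\le\mathcal R_W$.

**Theorem 3.** *Assume (A1) and (A2).*

*(i) If $p/n\to\kappa\in(1,\infty)$, then $\mathcal R_1\ge(\log p)^{-\omega(\kappa,\rho)/2-o(1)}$.*

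*(ii) If $p/n\ge(\log p)^{c_0}$ for a fixed $c_0>0$, then $\liminf\mathcal R_1>0$.*

*The same bounds hold for the worst-case expected length of a confidence interval with fixed coverage above $1/2$. They remain true if $X_1^\top\beta,\dots,X_n^\top\beta$ are also observed.*

The loss of our estimator is always bounded by a constant. Theorems 1–3 therefore give the main result.

**Corollary 1.** *For $n\le p$, each of $\mathcal R_1$ and $\mathcal R_W$ tends to zero if and only if $\log(p/n)=o(\log\log p)$. If $p/n\to\kappa\in(1,\infty)$, then both equal*
$$(\log p)^{-\omega(\kappa,\rho)/2+o(1)}.$$

The lower bound is a statement about confounding. One block of covariates carries effects of relative size $\epsilon$. A second block has a hidden low-rank correlation structure, chosen so that it almost cancels the observable association between the first block and the response. The size of what remains is governed by the same harmonic measure as (2.1).

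### 2.4 Comparison with Existing Works

In the Gaussian sequence model with noise variance $1/n\asymp1/p$, the rate for $\|\beta\|_1/\sqrt p$ is $(\log p)^{-1/2}$ (Cai and Low, 2011). If $\Sigma$ is known, one may compute $v$ from the whole sample and replace $\tilde b$ by $\Sigma^{-1}v$. The proof of Theorem 1 then gives the error $O(\sqrt{p/(n\log p)})$. Since $\omega<1$, ignorance of $\Sigma$ changes the exponent at every $\kappa>1$. It also rules out consistency at $p/n=\sqrt{\log p}$, where consistency is possible with known $\Sigma$.

Empirical Bayes methods for linear regression (Mukherjee, Sen and Sen, 2023; Fan et al., 2023) estimate a prior from which the coefficients are drawn independently of the design. That assumption excludes the alignment between $\beta$ and $\Sigma$ that drives Theorem 3. Our results are uniform over deterministic $\beta$.

Compared with Kong and Valiant (2018), the target is a whole distribution rather than a quadratic form. This requires control of the law of the noise in the coordinates of $\tilde b$, and the exact exponential growth rate of its variance.

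## 3 LARGE-SCALE MULTIPLE TESTING

We now test $H_{0,j}:\beta_j=0$ for all $j$, and report a sign with each rejection. A discovery counts as false if $\beta_j=0$ or if the reported sign is wrong. Controlling this FDP also controls the usual one.

### 3.1 Construction of the Multiple Testing Procedure

**Procedure 1.** Fix $0<\alpha<1$ and hold out $\lceil n/\log\log p\rceil$ observations.

1. Apply any method to the remaining data to rank the covariates and assign signs. Let $s^{(k)}\in\{-1,0,1\}^p$ encode the top $k$ covariates with their signs.
2. From the held-out data, compute $\hat\nu_{s^{(k)}}$ for every $k$. Let $e_p$ be (2.1) for the held-out sample size, and put $\delta=e_p^{1/3}$.
3. With $\psi(x)=\min\{1,(1-x/\delta)_+\}$, report the top
$$\hat k=\max\Big\{k:\int\psi\,d\hat\nu_{s^{(k)}}\le\alpha-\delta\Big\}$$
covariates, where $\max\emptyset=0$.

### 3.2 Theoretical Properties

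For $x\ge0$, let $\mathrm{FDP}_x(k)=\nu_{s^{(k)}}((-\infty,x])$, with $\mathrm{FDP}_x(0)=0$. Thus $\mathrm{FDP}_0(k)$ is the FDP of the top $k$. The quantity $\mathrm{FDP}_\delta(k)$ also counts effects of size at most $\delta/\sqrt k$ as false.

**Theorem 4.** *Assume (A1), (A2), $n\le p$ and $\log(p/n)=o(\log\log p)$. Then $\delta\to0$. For large $p$, uniformly over $\Theta$ and over all ranking methods, with probability at least $1-p^{-2}$,*
$$\mathrm{FDP}_0(\hat k)\le\alpha\qquad\text{and}\qquad\hat k\ge\max\{k:\mathrm{FDP}_\delta(k)\le\alpha-2\delta\}.$$
*In particular, the FDR is at most $\alpha+p^{-2}$.*

To see that the power statement has content, let $p/n\to\kappa$ and suppose that $\Sigma=I$, without the analyst knowing this. Let a fixed fraction of the coefficients equal $\pm c/\sqrt p$, and let the others vanish. By (5.1) below, the standardized marginal scores behave as $N(\pm c',1)$ on signals and $N(0,1)$ on nulls. Above a large fixed threshold, their FDP is below $\alpha/2$. With this ranking, Procedure 1 makes at least a constant times $p$ discoveries, for every $\alpha$ and $\kappa$.

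## 4 DISCUSSION

The results are asymptotic, and no numerical study is reported. The rates are logarithmic, which Theorem 3 shows to be unavoidable. The exponent is exact, but factors of order $(\log p)^{o(1)}$ are not determined. Theorem 4 calibrates a given ranking and does not identify the best one.

The logistic link enters only through $\gamma(r)$. The Gaussian design is used in an essential way, and an extension to bounded designs remains open. So does the minimax rate for $\|\beta\|_1$ with unknown covariance at intermediate sparsity $\sqrt p\ll\|\beta\|_0\ll p$.

## 5 PROOFS OF THE MAIN THEOREMS

We use two facts about a smooth function $F$ of a standard Gaussian vector.

- The Gaussian Poincaré inequality gives $\|F-EF\|_{L^q}\le C_q\big\|\|\nabla F\|\big\|_{L^q}$ for $q\ge2$.
- If $EF^4<\infty$, Theorem 2.2 of Chatterjee (2009) gives
$$\mathrm{TV}\big(F,N(EF,\operatorname{Var}F)\big)\le2\sqrt5\,\big(E\|\nabla F\|^4\,E\|\nabla^2F\|^4\big)^{1/4}/\operatorname{Var}F.$$

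### Proof of Theorem 1

The claim is trivial if $e_p>1/2$. Otherwise
$$\tfrac12\le N(P)\le\sqrt{\log p},\qquad c\le T\le\sqrt{\log p},\qquad 1/T\le Ce_p.$$
Also $1\le\kappa_1\le\kappa_0\le\log p$ and $(\log p)^{C\ell}=p^{o(1)}$. Write $X=G\Sigma^{1/2}$, where $G$ has independent standard normal entries.

**Lemma 1.** *There are symmetric matrices $Q_a$, $a\le2\ell+1$, which are smooth functions of $G$ and have the following properties.*

*(i) $\|\hat Q_a-Q_a\|\prec p^{-1/2}$.*

*(ii) Regard $G\mapsto Q_a$ as a map from Frobenius norm to operator norm. Its first and second derivatives have norms at most $p^{-1/2+o(1)}$ and $p^{-1+o(1)}$ in every fixed $L^q$.*

*(iii) Uniformly over deterministic $D$ with $\|D\|\le1$, and up to errors of operator norm $p^{-1/2+o(1)}$,*
$$EQ_a=B^a,\qquad E[Q_aDQ_b]=B^aDB^b+[z^az'^b]\frac{zz'\operatorname{tr}(D\Xi)}{n_1-zz'\operatorname{tr}(\Sigma\Xi)}\,\Xi.$$

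**Step 1: The vector $v$.** The component of $\Sigma^{-1/2}X_i$ orthogonal to $\Sigma^{1/2}\beta$ is independent of $y_i$. It therefore remains standard Gaussian after multiplication by $2y_i-1$. The parallel component contributes an average of sub-Gaussian scalars. Completing the orthogonal part by one independent normal variable, we obtain
$$v=m+n_0^{-1/2}\Sigma^{1/2}g_0+\mathrm{err},\qquad g_0\sim N(0,I_p),\quad\|\mathrm{err}\|\prec p^{-1/2}.\tag{5.1}$$
Since $\|m\|\le1$, we have $\|v\|^2\le5\kappa_0$ outside an event of probability smaller than every power of $1/p$. In Steps 2 and 3 we condition on such a $v$. It is independent of $G$.

**Step 2: The variances.** For $|z|\le1$ and $0\le x\le\rho$, we have $|(1-x)/(1-zx)|\le1$. Thus $|\operatorname{tr}(\Sigma\Xi)|\le p$ and $\|\Xi\|\le(1-\rho)^{-1}$ when $|z|,|z'|\le1$. On the polydisk $|z|^2,|z'|^2\le\ell/((\ell+1)\kappa_1)$, it follows that
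$$|\Gamma_j|\le\frac{(\ell+1)\|v\|^2}{p(1-\rho)^2}.$$
By Cauchy's estimate, for $a,b\le\ell$ the coefficient $[z^az'^b]\Gamma_j$ is bounded by $e\kappa_1^{(a+b)/2}$ times the right side. Also $p\sigma_{0j}^2\le\kappa_0N(P)^2$. Consequently,
$$p(\sigma_{0j}^2+|\sigma_{1j}^2|)\le\bar\sigma^2,\qquad\exp\{kt^2(\sigma_{0j}^2+|\sigma_{1j}^2|)/2\}\le p^{1/32}\quad(|t|\le T).\tag{5.2}$$

Lemma 1 and the Poincaré inequality give, for every fixed unit vector $x$,
$$x^\top(\hat Q_a-B^a)x\prec p^{-1/2}.\tag{5.3}$$
Apply this to $v/\|v\|$ and to the coordinate vectors. The polynomial defining $p\sigma_j^2$ has degree at most $\ell+1$ and arguments bounded by $C\log p$. Its coefficients have absolute sum at most $(\log p)^{C\ell}$. Hence
$$p\max_j|\hat\sigma_j^2-\sigma_j^2|\prec p^{-1/2}.\tag{5.4}$$

**Step 3: Removing the noise from $G$.** Let $b^\circ=\sum_aP_aQ_av$. Lemma 1 gives $\|\tilde b-b^\circ\|\prec p^{-1/2}$ and
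$$\|Eb^\circ-P(B)v\|+\sum_{j=1}^p|\operatorname{Var}b_j^\circ-\sigma_{1j}^2|\le p^{-1/2+o(1)}.\tag{5.5}$$
To bound the sum, take $D$ diagonal in (iii), with entries the signs of the differences.

Fix $|t|\le T$ and define
$$\Phi(b)=\frac1k\sum_{j\in\mathcal S}\exp\big(it\sqrt k\,s_jb_j+kt^2\sigma_j^2/2\big).$$
By (5.2) and Cauchy–Schwarz, $\Phi$ is $Tp^{1/32}$-Lipschitz, whatever the value of $k$. Together with (5.4) and the Poincaré inequality, this gives
$$\hat\varphi(t)-E\Phi(b^\circ)\prec p^{1/32-1/2}.$$

The variable $F=\sqrt k\,b_j^\circ$ has gradient of size at most $p^{o(1)}$ and Hessian of size at most $p^{-1/2+o(1)}$. If $\operatorname{Var}F\ge p^{-1/4}$, Chatterjee's inequality shows that
$$\big|Ee^{it(F-EF)}-e^{-t^2\operatorname{Var}F/2}\big|\le p^{-1/4+o(1)}.$$
Otherwise both terms are within $T^2p^{-1/4}$ of one, and the same bound holds. Using (5.2) and (5.5), we conclude that
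$$\hat\varphi(t)-\frac1k\sum_{j\in\mathcal S}\exp\big(it\sqrt k\,s_j(P(B)v)_j+kt^2\sigma_{0j}^2/2\big)\prec p^{1/32-1/4}.\tag{5.6}$$

**Step 4: Removing the noise from $v$.** Let $\nu^\circ$ be the empirical distribution of $\sqrt k\,s_j(P(B)m)_j$ over $j\in\mathcal S$, with characteristic function $\varphi^\circ$. The sum in (5.6) is a $p^{1/32+o(1)}$-Lipschitz function of $v$. Substitute (5.1) and drop the error term. The expectation over $g_0$ is then exactly $\varphi^\circ(t)$, and the fluctuation is $\prec p^{1/32-1/2}$.

The derivatives in $t$ are bounded by a power of $p$ on the events used above. A union bound over a grid therefore gives, with probability at least $1-p^{-4}$,
$$\sup_{|t|\le T}|\hat\varphi(t)-\varphi^\circ(t)|\le p^{-1/5}.$$

**Step 5: Inversion.** Since $\gamma\le1/2$,
$$\|P(B)m-\gamma(r)\beta\|\le R\operatorname{bias}(P)/2.\tag{5.7}$$
In particular, $\nu^\circ$ has second moment at most $R^2$. The characteristic functions of $\tilde\nu$ and $\nu^\circ$ thus differ by at most $\eta=2p^{-1/5}$ on $[-T,T]$.

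Convolve both measures with the density proportional to $(\sin(Tx/4)/x)^4$. Its characteristic function is supported on $[-T,T]$, and its second moment is $C/T^2$. The two resulting densities differ by at most $\eta T$ pointwise and have bounded second moments. Their $W_1$ distance is at most $\eta TH^2+C/H$ for every $H>0$. Therefore
$$W_1(\tilde\nu,\nu^\circ)\le C/T+C(\eta T)^{1/3}\le Ce_p.$$
By (5.7) and Cauchy–Schwarz, $\nu^\circ$ is within $Ce_p$ of the image of $\nu_s$ under multiplication by $\gamma(r)$.

It remains to estimate the scale. By (5.1), (5.3) and Gaussian concentration, $\hat q-m^\top P(B)m\prec p^{-1/2}$. Hence $|\hat q-r^2\gamma(r)^2|\le Ce_p$ with probability at least $1-p^{-4}$. As a function of $r^2\in[0,R^2]$, $\gamma$ is Lipschitz and bounded away from zero. The derivative of $r^2\gamma(r)^2$ with respect to $r^2$ is $2\gamma(r)E[Z^2f'(rZ)]\ge c$. Thus $|\gamma(\hat r)-\gamma(r)|\le Ce_p$, which completes the proof. ∎

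### Proof of Theorem 2

For (i), take $P(w)=1+w+\dots+w^d$ with $d$ fixed. Then $e_p\le\rho^{d+1}+(\log p)^{-1/2+o(1)}$, and $d$ is arbitrary.

For (ii), fix $\kappa'>\kappa$, put $\omega'=\omega(\kappa',\rho)$, and fix $0<\eta<\omega'$. Let $\Psi$ map $\mathcal D(\kappa',\rho)$ conformally onto an annulus $\{1<|z|<e^V\}$, with the slit corresponding to the inner boundary. Then $\log|\Psi(1)|=\omega'V$. With $L=\lfloor\log\log p/(2V)\rfloor$, define
$$P^\infty(w)=\frac1{2\pi i}\oint\frac{(\Psi(x)/\Psi(1))^L}{(x-1)(x-w)}\,dx=\sum_{a\ge0}P_aw^a,$$
where the contour is a circle of radius just below $\sqrt{\kappa'}$. Letting the radius increase gives
$$|P_a|\le C(\log p)^{(1-\omega')/2}\,\kappa'^{-a/2}.$$

For $w\in[0,\rho]$, deform the contour to the curve $\{\log|\Psi|=\eta V\}$. This crosses only the pole at $x=1$, whose residue is $1/(1-w)$. Hence
$$\sup_{0\le w\le\rho}|P^\infty(w)-(1-w)^{-1}|\le C(\log p)^{-(\omega'-\eta)/2}.$$

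Truncating the series at degree $\ell$ adds at most $C\rho^\ell\sqrt{\log p}$, which is negligible. The truncated polynomial has $N(P)\le C(\log p)^{(1-\omega')/2}$, and $\ell\kappa_0=O((\log\log p)^3)$. So $e_p\le C(\log p)^{-(\omega'-\eta)/2}$. Let $\kappa'\downarrow\kappa$ and $\eta\downarrow0$. ∎

### Proof of Theorem 3

Additional observations can only reduce the risk. In (ii) we may therefore take $c_0\le1/2$ and $n=\lceil p/(\log p)^{c_0}\rceil$, so that (A3) holds in both parts.

**Lemma 2.** *For each integer $K\ge4$ there are symmetric probability measures $\pi_0,\pi_1$ on $[-K,K]$ whose first $K$ moments agree, such that $\int\theta^4d\pi_i\le C$ and $\int|\theta|\,d(\pi_1-\pi_0)\ge c$. The constants are absolute.*

Take $K=\lceil\log p\rceil$. Split the coordinates into blocks $\mathcal A$ and $\mathcal B$ of sizes $p_{\mathcal A}\ge cp$ and $p_{\mathcal B}$, with $\kappa_{\mathcal B}:=p_{\mathcal B}/n\ge1+c$. Under hypothesis $i\in\{0,1\}$, let $\zeta\in\mathbb R^{\mathcal A}$ have entries $\tau\theta_j/\sqrt p$, with $\theta_j$ i.i.d. from $\pi_i$. Here $\tau>0$ is a small constant.

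**Lemma 3.** *Assume (A3). Let $t\sim N(\mu,D)$ in $\mathbb R^n$, with $D\preceq2I$ and $\|\mu\|^2\le n/\log p$. Let $Y=t\zeta^\top+G'$, where $G'$ is a standard Gaussian matrix and $t,\zeta,G'$ are independent. If $\tau$ is below an absolute constant, then for large $p$ the laws of $Y$ under the two hypotheses are within $1/p$ in total variation.*

Next take $L\le\lceil\log p\rceil$ numbers $\lambda_l\ge c$. Draw $W=(W_1,\dots,W_L)\in\mathbb R^{p_{\mathcal B}\times L}$ from the density proportional to
$$\det(I+WW^\top)^{-n/2}\exp\Big(-\frac n2\sum_l\lambda_l\|W_l\|^2\Big).$$
Given $W$, let $X_{\mathcal B}$ have $n$ independent $N(0,\Sigma_{\mathcal B})$ rows, where $\Sigma_{\mathcal B}=(I+WW^\top)^{-1}$. Put
$$H=X_{\mathcal B}X_{\mathcal B}^\top/n,\qquad M_n(\lambda)=E\operatorname{tr}(G^\top G+n\lambda I)^{-1},$$
where $G$ is now an $n\times p_{\mathcal B}$ standard Gaussian matrix.

**Lemma 4.** *Given $X_{\mathcal B}$, the columns $W_l$ are independent $N(0,(X_{\mathcal B}^\top X_{\mathcal B}+n\lambda_lI)^{-1})$ vectors. With probability tending to one,*
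$$\big\|W^\top W-\operatorname{diag}(M_n(\lambda_l))\big\|\le n^{-1/4},$$
*and the spectrum of $H$ lies in $I_n=[(\sqrt{\kappa_{\mathcal B}}-1-n^{-1/4})^2,\ (\sqrt{\kappa_{\mathcal B}}+1+n^{-1/4})^2]$.*

Suppose that we can choose $\epsilon\in[1/\log p,1/2]$ with $\epsilon^4n/p\to0$, and numbers $d_l$ with $\sum_l|d_l|\le1$, such that
$$\limsup\max_lM_n(\lambda_l)<\frac\rho{1-\rho},\tag{5.8}$$
$$\sup_{h\in I_n}|\phi(h)|=o\big((\log p)^{-1/2}\big),\qquad\text{where }\ \phi(h)=\epsilon+\sum_l\frac{d_lh}{h+\lambda_l}.\tag{5.9}$$
Steps 1–3 show that then $\mathcal R_1\ge c\epsilon$. Steps 4 and 5 make the choices.

**Step 1: Two indistinguishable Gaussian models.** Let
$$b_1=\sum_l|d_l|^{1/2}W_l,\qquad b_2=\sum_l\operatorname{sign}(d_l)|d_l|^{1/2}W_l,$$
and set
$$u=X_{\mathcal B}b_1+\xi_1,\qquad t=X_{\mathcal B}b_2+\xi_2,\qquad X_{\mathcal A}=t\zeta^\top+G'.$$
The pairs $(\xi_{1i},\xi_{2i})$ are i.i.d. centered normal with unit variances and covariance $\epsilon$. The objects $(W,X_{\mathcal B})$, $(\xi_1,\xi_2)$, $\zeta$ and $G'$ are independent.

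By Lemma 4, $(u,t)$ is centered Gaussian given $X_{\mathcal B}$. Both $u$ and $t$ have covariance $I+\sum_l|d_l|H(H+\lambda_lI)^{-1}$, which lies between $I$ and $2I$. Their cross-covariance is $\phi(H)$. Thus, given $(X_{\mathcal B},u)$,
$$t\sim N(\mu,D),\qquad D\preceq2I,\qquad\|\mu\|\le\|\phi(H)\|\,\|u\|.$$
By (5.9), $\|\mu\|^2\le n/\log p$ with probability tending to one. The law of $(X_{\mathcal B},u)$ does not depend on the hypothesis. Writing $X=(X_{\mathcal A},X_{\mathcal B})$, Lemma 3 shows that the two laws of $(X,u)$ have TV distance $o(1)$.

**Step 2: Passage to logistic regression.** Given $(W,\zeta)$, the rows of $(X,u)$ are i.i.d. Gaussian. Put $q=\|\zeta\|^2$. Regressing $\xi_1$ on $X_{\mathcal A}-X_{\mathcal B}b_2\zeta^\top$ shows that $u\mid X\sim N(X\beta^{(0)},\varsigma_q^2I)$, where
$$\beta^{(0)}_{\mathcal A}=\frac{\epsilon\zeta}{1+q},\qquad\beta^{(0)}_{\mathcal B}=b_1-\frac{\epsilon q}{1+q}b_2,\qquad\varsigma_q^2=1-\frac{\epsilon^2q}{1+q}.$$
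The mean $\bar q=Eq$ is the same under both hypotheses, and $E|q-\bar q|\le Cp^{-1/2}$. Replacing $\varsigma_q^2$ by $\varsigma_{\bar q}^2$ therefore changes each law by at most $C\epsilon^2\sqrt{n/p}=o(1)$ in TV.

We now absorb the noise into the coefficients. Let $\beta=\beta^{(0)}+\beta^{(1)}$, where $\beta^{(1)}$ vanishes on $\mathcal A$ and is an independent $N(0,C_1I/p_{\mathcal B})$ vector on $\mathcal B$. Given $(W,\zeta,X)$,
$$X\beta\sim N(X\beta^{(0)},\,C_1H/\kappa_{\mathcal B}).$$
Choose $C_1$ so that $C_1H/\kappa_{\mathcal B}\succeq I$ whenever the spectrum of $H$ lies in $I_n$. On this event, $(X,X\beta)$ is obtained from $(X,u)$ by adding to $u$ a Gaussian vector with the observable covariance $C_1H/\kappa_{\mathcal B}-\varsigma_{\bar q}^2I$. So the two laws of $(X,X\beta)$ have TV distance $o(1)$.

With probability tending to one, $\|\zeta\|\le C\tau$ and $\|b_1\|,\|b_2\|,\|\beta\|\le C$. By (5.8) and Lemma 4, also $\Sigma_{\mathcal B}\succeq(1-\rho_1)I$ for some $\rho_1<\rho$. The row covariance of $X$ is then within $C\tau$ of $\operatorname{diag}(I,\Sigma_{\mathcal B})$ in operator norm.

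Take $\tau$ small, divide $X$ by $\sqrt{1+C\tau}$, and multiply $\beta$ by a small constant. The parameter now lies in $\Theta$ with probability tending to one. Conditioning the priors on $\Theta$ costs $o(1)$ in TV. Generating $y$ from $X\beta$ cannot increase TV.

**Step 3: Separation.** We ignore the constant rescaling. Under hypothesis $i$,
$$\frac{\|\beta_{\mathcal A}\|_1}{\sqrt p}=\frac{\epsilon\tau p_{\mathcal A}}{p(1+\bar q)}\int|\theta|\,d\pi_i+O_P(p^{-1/2}).$$
Replacing $q$ by $\bar q$ changes $\beta_{\mathcal B}$ by $O_P(p^{-1/2})$ in norm. The resulting vector has a rotation-invariant law that does not depend on $i$. By Lemma 4, its norm is within $O_P(n^{-1/4})$ of a deterministic number. Concentration on the sphere gives the same conclusion for $\|\beta_{\mathcal B}\|_1/\sqrt p$.

Hence $\|\beta\|_1/\sqrt p=F_i+o_P(\epsilon)$ under hypothesis $i$, for deterministic numbers with $F_1-F_0\ge c\epsilon$. Since the TV distance tends to zero, Le Cam's method gives $\mathcal R_1\ge c\epsilon$. Under hypothesis 0, an interval with coverage $1-\alpha$ meets $o(\epsilon)$-neighborhoods of both $F_0$ and $F_1$ with probability at least $1-2\alpha-o(1)$. This gives the bound on its length.

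**Step 4: The choice for (i).** Fix $1<\kappa''<\kappa'<\kappa$ and $0<\rho'<\rho$, and choose the blocks so that $\kappa_{\mathcal B}\to\kappa'$. Let $\omega'=\omega(\kappa'',\rho')$. The Joukowski map
$$J(w)=1+\kappa'-w-\kappa'/w$$
sends $\{0<|w|<\sqrt{\kappa'}\}$ onto the complement of $I_\infty=[(\sqrt{\kappa'}-1)^2,(\sqrt{\kappa'}+1)^2]$. It satisfies $J(1)=0$ and maps $(0,\rho']$ onto $(-\infty,-\lambda_*]$, where
$$\lambda_*=(1-\rho')(\kappa'-\rho')/\rho'.$$

By the Marchenko–Pastur theorem, $M_n(\lambda)$ converges to the positive solution $M$ of $\lambda=\kappa'/M-1/(1+M)$. At $\lambda=\lambda_*$, this solution is $\rho'/(1-\rho')$. Since $M_n$ is decreasing, (5.8) holds whenever all $\lambda_l\ge\lambda_*$.

Choose a compact interval $\mathcal I\subset(0,\infty)$ that contains $I_\infty$ in its interior and has positive distance from $J(\{0<|w|\le\sqrt{\kappa''}\})$. Let $\mathcal K\subset C(\mathcal I)$ be the absolutely convex hull of the functions $h/(h+\lambda)$ with $\lambda\ge\lambda_*$. We claim that the distance $\eta$ from the constant function $\epsilon$ to $\mathcal K$ satisfies
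$$\eta\le C\epsilon^{1/\omega'}.\tag{5.10}$$

Suppose that $\eta>0$. By the Hahn–Banach theorem, there is a signed measure $\mu$ on $\mathcal I$, of norm one, such that
$$\Psi(w)=\int\frac h{h-J(w)}\,d\mu(h)\qquad\text{satisfies}\qquad\epsilon\Psi(1)-\sup_{[0,\rho']}|\Psi|\ge\eta.$$
With $\Psi(0)=0$, this function is analytic and bounded by $C$ on $|w|\le\sqrt{\kappa''}$. The maximum principle for the subharmonic function $\log|\Psi|$ on $\mathcal D(\kappa'',\rho')$ gives
$$\Psi(1)\le C^{\omega'}\Big(\sup_{[0,\rho']}|\Psi|\Big)^{1-\omega'}\le C^{\omega'}\big(\epsilon\Psi(1)\big)^{1-\omega'}.$$
So $\eta\le\epsilon\Psi(1)\le C\epsilon^{1/\omega'}$, which proves (5.10).

Take $\epsilon=(\log p\cdot\log\log p)^{-\omega'/2}$. Since $\mathcal K$ is symmetric, (5.10) provides a finite sum satisfying (5.9). Round each $1/\lambda_l$ up to a uniform grid of $\lceil\log p\rceil$ points in $(0,1/\lambda_*]$, and merge equal terms. This ensures $L\le\lceil\log p\rceil$ and changes $\phi$ by $O(1/\log p)$. Hence $\mathcal R_1\ge c\epsilon$. Letting $\kappa''\uparrow\kappa$ and $\rho'\uparrow\rho$ proves (i).

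**Step 5: The choice for (ii).** Take $p_{\mathcal A}=\lfloor p/2\rfloor$, a fixed integer $L>1/c_0$ and a fixed $\Lambda>(1-\rho)/\rho$. Put $\lambda_l=l\Lambda\kappa_{\mathcal B}$. Since $M_n(\lambda)\le\kappa_{\mathcal B}/\lambda$, condition (5.8) holds. Let
$$\phi(h)=\epsilon\prod_{l=1}^L\frac{1-h/\kappa_{\mathcal B}}{1+h/\lambda_l}.$$
This is $\epsilon$ times a fixed rational function of $h/\kappa_{\mathcal B}$ with simple poles. It therefore has the form in (5.9), with $\sum_l|d_l|\le1$, for a small constant $\epsilon>0$. On $I_n$ we have $|\phi|\le(3/\sqrt{\kappa_{\mathcal B}})^L=o((\log p)^{-1/2})$. Finally $n/p\to0$, so all the conditions hold and (ii) follows. ∎

### Proof of Theorem 4

The held-out sample size satisfies (A3) and the condition of Theorem 2(i), so $\delta\to0$. Condition on the ranking and the signs. By Theorem 1 and a union bound, with probability at least $1-p^{-2}$,
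$$\max_k\Big|\int\psi\,d\hat\nu_{s^{(k)}}-\int\psi\,d\nu_{s^{(k)}}\Big|\le Ce_p/\delta=C\delta^2\le\delta.$$
Here we used that $\psi$ is $\delta^{-1}$-Lipschitz. Both conclusions now follow from
$$\mathrm{FDP}_0(k)\le\int\psi\,d\nu_{s^{(k)}}\le\mathrm{FDP}_\delta(k).\qquad∎$$

## 6 PROOFS OF TECHNICAL LEMMAS

We use the following bound from Davidson and Szarek (2001). For $n\le p$, the singular values of an $n\times p$ standard Gaussian matrix lie in $[\sqrt p-\sqrt n-x,\ \sqrt p+\sqrt n+x]$ with probability at least $1-2e^{-x^2/2}$.

### Proof of Lemma 1

In this proof write $n=n_1$ and $S=\hat\Sigma$. Let $\chi(G)$ be a smooth cutoff that equals one for $\|G\|\le3\sqrt p$ and zero for $\|G\|\ge4\sqrt p$, with first two derivatives bounded by a power of $p$. A smooth function of $\operatorname{tr}(G^\top G/(12p))^{\lceil4\log p\rceil}$ will do. Expectations below include this cutoff. Terms involving $1-\chi$ or a derivative of $\chi$ are $O(e^{-cp})$ and are omitted.

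Let $A(w)=(I+wS)^{-1}$ for complex $|w|\le w_0=c/\kappa_1$, with $c$ small. Let $g(w)$ be the mean of $\hat g(w)$ given $\|G\|\le3\sqrt p$. On the support of $\chi$ we have $\|A\|\le2$, and each of $\hat g$, $g$, $(w\hat g)'$ and $(wg)'$ is within $1/10$ of one. For $|z|\le w_0/4$, the equation $wg(w)=z/(1-z)$ thus has a unique analytic solution $w(z)$ in the disk. The same holds for $\hat g$. Define
$$\sum_aQ_az^a=\chi\,(1-z)^{-1}A(w(z)).$$

Call an error *small* if it is at most $(\log p)^Cp^{-1/2}$, and write $\approx$ for equality up to a small error. On the support of $\chi$, the first derivative of $G\mapsto A(w)$ is small and the second is at most $(\log p)^C/p$. By the Poincaré inequality, all normalized traces below have small fluctuations in every fixed $L^q$. Also
$$|\hat w(z)-w(z)|\le C\,|\hat g(w(z))-g(w(z))|.$$
Extracting coefficients by Cauchy's formula on $|z|=w_0/4$ costs a factor $(C\kappa_1)^{O(\ell)}=p^{o(1)}$. This proves (i) and (ii).

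For (iii), suppose that a matrix function $F$ of $S$ has differential $dF=\sum_iU_i\,dS\,V_i$. Gaussian integration by parts in the rows of $X$ gives
$$E[SF]=\Sigma\,E\Big[F+\frac1n\sum_i\big(\operatorname{tr}(SU_i)V_i+U_i^\top SV_i\big)\Big].\tag{6.1}$$
In both applications below, the terms $U_i^\top SV_i/n$ are small.

First take $F=A$, so that $dF=-wA\,dS\,A$. Since $\hat g=1-w\operatorname{tr}(SA)/n$, (6.1) gives $E[SA]\approx g\Sigma\,EA$. Put $\xi=wg$ and $\bar A=(I+\xi\Sigma)^{-1}$. Using $A+wSA=I$, and then taking a trace, we find
$$EA\approx\bar A,\qquad g\,\{1+w\operatorname{tr}(\Sigma\bar A)/n\}\approx1.\tag{6.2}$$

Now let primes refer to a second argument $w'$, and take $F=ADA'$. Then $dF=-wA\,dS\,F-w'F\,dS\,A'$. With $\vartheta=E\operatorname{tr}(SF)/n$, (6.1) gives
$$E[SF]\approx g\Sigma\,EF-w'\vartheta\,\Sigma\bar A'.\tag{6.3}$$
Since $F+wSF=DA'$, it follows that
$$EF\approx\bar AD\bar A'+ww'\vartheta\,\bar A\Sigma\bar A'.\tag{6.4}$$
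The trace of (6.3), combined with (6.2), gives $\vartheta\approx gg'\operatorname{tr}(\Sigma\,EF)/n$. Substituting (6.4) and solving,
$$ww'\vartheta\approx\frac{\xi\xi'\operatorname{tr}(D\bar A\Sigma\bar A')}{n-\xi\xi'\operatorname{tr}(\Sigma^2\bar A\bar A')},$$
where the denominator has modulus at least $n/2$.

Finally, $\xi=z/(1-z)$ gives $\bar A/(1-z)=(I-zB)^{-1}$ and $\xi\xi'\bar A\Sigma\bar A'=zz'\Xi$. Extracting coefficients in (6.2) and (6.4)/$\{(1-z)(1-z')\}$, after dividing the former by $1-z$, proves (iii). ∎

### Proof of Lemma 2

Let $F(x)=(\sin Kx/\sin x)^6=\sum_lF_le^{ilx}$. Its coefficients are nonnegative and are supported on even $l$ with $|l|<6K$. Also $\sum_lF_l=K^6$ and $F_0\asymp K^5$.

Let $\pi_1$ be the law of $K\sin x$, where $x$ has density $F/F_0$ with respect to the uniform distribution on the circle. Define $\pi_0$ in the same way from the uniform distribution on the $8K$ multiples of $2\pi/(8K)$. The two uniform distributions agree on trigonometric polynomials of degree below $8K$. So $\pi_0$ and $\pi_1$ are symmetric probability measures with the same first $K$ moments. Their common fourth moment is at most
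$$\frac{K^4}{2\pi F_0}\int_0^{2\pi}\frac{\sin^2Kx}{\sin^2x}\,dx=\frac{K^5}{F_0}\le C.$$

The Fourier coefficient of $|\sin x|$ at an even frequency $l$ is $-2/\{\pi(l^2-1)\}$. Averaging over the grid retains exactly the frequencies divisible by $8K$. Therefore
$$\int|\theta|\,d(\pi_1-\pi_0)=\frac{2K}{\pi F_0}\sum_{j\ne0}\sum_l\frac{F_l}{(8Kj-l)^2-1}\ge\frac{2K\cdot K^6}{\pi F_0(14K)^2}\ge c.\qquad∎$$

### Proof of Lemma 3

Change the laws of the $\theta_j$ from $\pi_0$ to $\pi_1$ one at a time. It suffices to show that each change costs at most $p^{-2}$ in TV.

When coordinate $j$ is changed, the law of the other columns $Y_{-j}$ is unaffected. Let $t,t'$ be conditionally independent draws from the posterior of $t$ given $Y_{-j}$, and put $Z=\langle t,t'\rangle/n$. Apply Cauchy–Schwarz to the conditional densities of column $j$ with respect to $N(0,I_n)$. With $\Delta=\pi_1-\pi_0$, this gives
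$$\mathrm{TV}^2\le\frac14E\iint e^{\tau^2\theta\theta'nZ/p}\,d\Delta(\theta)\,d\Delta(\theta')\le E\sum_{a>K}\frac{(\tau^2K^2|Z|)^a}{a!}.\tag{6.5}$$

Put $x_0=2/\log p$. On $\{|Z|\le x_0\}$, the series is at most $\sum_{a>K}(4e\tau^2)^a\le p^{-5}$ for small $\tau$. Since $t$ and $t'$ are each marginally $N(\mu,D)$, we also have $Ee^{2K^2|Z|}\le e^{CK^2}$. By Cauchy–Schwarz, it remains to prove that
$$P(|Z|>x_0)\le e^{-\sqrt p}.\tag{6.6}$$

Include $\theta_{-j}$ in each posterior draw. Call a draw *good* if $\|t\|^2\le3n$ and $\sum_{i\ne j}\theta_i^4\le C_2p$. For large $C_2$, Gaussian concentration and Hoeffding's inequality show that a draw fails to be good with probability at most $e^{-p^{0.9}}$.

Let $\bar L$ be the likelihood ratio of $Y_{-j}$ with respect to pure noise. For every $y>0$, we have $P(\bar L\le e^{-y})\le e^{-y}$. Let $\mathcal E$ be the event that both draws are good and $|Z|>x_0$. Bayes' formula gives
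$$P(\mathcal E,\ \bar L>e^{-y})\le e^y\,E_\otimes\big[1_{\mathcal E}\exp(\langle t,t'\rangle\langle\zeta_{-j},\zeta'_{-j}\rangle)\big],$$
where $E_\otimes$ refers to two independent draws from the prior. The event $\mathcal E$ does not depend on the signs of the $\theta_i$, and $\sum_i\theta_i^2\theta_i'^2\le C_2p$ on $\mathcal E$. Averaging over the signs and using $n\le p$ bounds the expectation by
$$E_\otimes\big[1_{\mathcal E}\exp(C_2\tau^4nZ^2/2)\big].\tag{6.7}$$

Under the prior,
$$nZ=\|\mu\|^2+\langle t-\mu,\mu\rangle+\langle t,t'-\mu\rangle,\qquad\|\mu\|^2\le nx_0/2.$$
Gaussian tail bounds give $P_\otimes(|Z|>x,\ \|t\|^2\le3n)\le4e^{-c_2nx^2}$ for all $x\ge x_0$, with $c_2$ absolute. If $C_2\tau^4\le c_2$, integrating this tail bounds (6.7) by $8e^{-c_2nx_0^2/2}$. Taking $y=c_2nx_0^2/4$ proves (6.6). ∎

### Proof of Lemma 4

The density of $X_{\mathcal B}$ given $W$ is proportional to
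$$\det(I+WW^\top)^{n/2}\exp\Big(-\frac12\operatorname{tr}(X_{\mathcal B}^\top X_{\mathcal B})-\frac12\sum_l\|X_{\mathcal B}W_l\|^2\Big).$$
The determinant cancels the one in the prior, which proves the first claim.

Write $X_{\mathcal B}=G\Sigma_{\mathcal B}^{1/2}$ with $G$ independent of $W$. Let $\Pi$ be the projection onto the orthogonal complement of the columns of $W$. Then $G\Pi G^\top\preceq nH\preceq GG^\top$. The singular value bound, in dimensions $p_{\mathcal B}-L$ and $p_{\mathcal B}$, gives the claim about the spectrum.

Given $X_{\mathcal B}$, each entry of $W^\top W$ has variance at most $Cp/n^2$. The off-diagonal entries have mean zero, and the $l$-th diagonal entry has mean
$$\frac{p_{\mathcal B}-n}{n\lambda_l}+\frac1n\operatorname{tr}(H+\lambda_lI)^{-1}.$$
Replacing $H$ by $GG^\top/n$ is a perturbation of rank at most $L$, so it changes this mean by $O(L/n)$. The resulting quantity is $\operatorname{tr}(G^\top G+n\lambda_lI)^{-1}$. Changing one row of $G$ changes it by $O(1/n)$, so its variance is $O(1/n)$ by the Efron–Stein inequality.

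The expected squared Frobenius norm of $W^\top W-\operatorname{diag}(M_n(\lambda_l))$ is therefore at most $(\log p)^C/n$. Markov's inequality completes the proof. ∎
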